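\documentclass[aps,prl,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dbm}{\delta\beta_{\min}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Detectability limits of scaling laws under feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Existing resolution limits for scaling exponents assume that a system's deviations from the scaling law have no effect on its growth. Here we allow arbitrary causal feedback, in panels of $m$ independent systems followed for $T$ steps whose size increments and deviations have known centered Gaussian laws. We show that a convex program gives the resolution limit within absolute constants. For steady growth and fractional Brownian deviations with Hurst exponent $H\neq1/2$ we find its exact asymptotics. The limit is of order $[T\min(\ln m,T)^2]^{H-1}$ instead of $m^{-1/2}T^{H-1}$, so additional systems help only logarithmically and eventually not at all. For Gibrat growth with the same deviations and $\ln m\le T^{o(1)}$, the limit is $\max\{1/T,(mT)^{-1/(2+2H)}\}$ up to a factor $T^{o(1)}$. For random-walk deviations, feedback costs at most a constant factor.
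\end{abstract}

\maketitle

Theories of organisms and cities are tested through the exponent $\beta$ in a relation $Y=CN^\beta$ between output and size~\cite{West,Bettencourt}. Kirkley~\cite{Kirkley} recently found the smallest difference in $\beta$ that a panel of growing systems can resolve, and expressed it through the Hurst exponent of the deviations from the law. That limit falls as $m^{-1/2}$ with the number of systems, which is why decades of data on hundreds of cities can replace millennia of data on one. It requires sizes to be strictly exogenous. Yet migration is part of how cities grow and become productive~\cite{Keuschnigg}, and Ref.~\cite{Kirkley} leaves feedback from deviations to growth as an open extension.

Econometrics has a long literature on feedback in panels~\cite{AB,Chamberlain,Bonhomme}. Recent work characterizes the moment conditions that survive unrestricted feedback when outcomes depend on finitely many lags~\cite{BDG}, and removes arbitrary finite-dimensional initial conditions by projection~\cite{ALZ}. Persistent regressors are known to give weak instruments~\cite{BB}, and moment conditions based on timing can have a second, spurious root~\cite{Ackerberg}. Panels with fractional errors have been studied using filters truncated at the start of the sample~\cite{RV,EV}. A city, however, is older than its record. When deviations have power law memory, their unobserved past affects both its growth and all its later deviations. To our knowledge, no resolution limit is available in this situation.

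Here we derive that limit for Gaussian sizes and deviations of known laws, coupled by any causal feedback, and evaluate it for the drift and Gibrat growth models of Ref.~\cite{Kirkley}. Our main result is that for steady growth and fractional Brownian deviations with any $H\neq1/2$, the $m^{-1/2}$ law is replaced by a power of $\ln m$, followed by a floor that no corpus can pass. We obtain the leading constants and the crossover between the two regimes.

\textit{Model.---}Independent, identically distributed systems $i=1,\dots,m$ are observed at $t=0,\dots,T$, with log output and log size related by
\begin{align}
y_{it}=c_i+\beta x_{it}+\xi_{it}.
\end{align}
The prefactors are free, so we take as data the increments $\Delta\bm x_i,\Delta\bm y_i\in\mathbb R^T$, and we drop the index $i$ where possible. The deviations are driven by independent standard Gaussian vectors $\bm\omega=(\bm\omega_0,\dots,\bm\omega_T)$ through
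\begin{align}
\Delta\bm\xi=\bm\Sigma^{1/2}\bm M\bm\omega,\qquad \bm M\bm M^\top=\bm I,
\end{align}
with $\bm\Sigma$ nonsingular. The block $\bm\omega_0$ describes everything up to time $0$, which we call the prehistory, and $\bm\omega_t$ describes the new shocks of step $t$. The main example is fractional Brownian motion~\cite{MVN},
\begin{align}\label{eq:fbm}
\xi_t=\sigma c_H\int\big[(t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big]dB_s,\qquad
c_H=\frac{\sqrt{\Gamma(2H+1)\sin\pi H}}{\Gamma(H+1/2)},
\end{align}
where $0<H<1$, $B$ is a two-sided Brownian motion, and $\sigma^2$ is the step variance. Here $\bm\omega_0$ and $\bm\omega_t$ are orthonormal bases for the contributions of $(-\infty,0]$ and $(t-1,t]$ to $\xi_1,\dots,\xi_T$.

The size increments have a given nonzero centered Gaussian law. Centering corresponds to removing common trends as year effects, as in the empirical analysis of Ref.~\cite{Kirkley}. We call a joint law of $(\bm\omega,\Delta\bm x)$ with these marginals \emph{causal} if each $\bm\omega_t$, $t\ge1$, is independent of $(\bm\omega_0,\dots,\bm\omega_{t-1},\Delta x_1,\dots,\Delta x_t)$. Growth may thus respond to earlier shocks in any way, including nonlinearly and by rules that vary at random across systems, but it cannot anticipate new ones. Using the two standard error convention of Ref.~\cite{Kirkley}, we define
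\begin{align}\label{eq:def}
\dbm=\sup\big\{|\beta-\beta'|:\ \KL(\mathcal P\,\|\,\mathcal P')\le2\big\},
\end{align}
where $\mathcal P$ and $\mathcal P'$ range over the laws of the whole panel under causal models with exponents $\beta$ and $\beta'$. Both marginal laws are treated as known. Ignorance of them could only raise the limit.

\textit{The resolution limit.---}Orthonormalizing the size increments in time order gives $\Delta\bm x=\bm L\bm\zeta$, where $\bm\zeta$ is an observable standard Gaussian vector whose component $\zeta_j$ first enters at step $t_j$. Put $\bm J=\bm\Sigma^{-1/2}\bm L$. In a causal model the matrix $\bm X=\E\,\bm\omega\bm\zeta^\top$ has operator norm at most one. It also lies in the space $\mathcal X$ of matrices whose column $j$ vanishes in all blocks $t\geq t_j$. With $\|\cdot\|_F$ the Frobenius norm, define
\begin{align}\label{eq:A}
A(\epsilon)=\max\big\{a:\ \|a\bm J-\bm M\bm X\|_F\le\epsilon\ \text{ for some }\bm X\in\mathcal X,\ \|\bm X\|_\op\le1\big\}.
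\end{align}
This convex program finds the largest change of exponent that feedback can imitate to accuracy $\epsilon$.

\begin{theorem}\label{thm:general}
In the Gaussian model above there is an absolute constant $C$ such that, for all $m,T\ge1$ and $\epsilon\ge0$,
\begin{align}\label{eq:general}
\frac{2A(\epsilon)}{\sqrt{1+m\epsilon^2}}\ \le\ \dbm\ \le\ 2\Big(1+\frac{C}{\sqrt m}\Big)A\Big(\frac{C}{\sqrt m}\Big).
\end{align}
An explicit estimator has error at most half the right side, with probability at least $0.97$, under every causal model. In particular, $\dbm$ is within absolute constant factors of $A(m^{-1/2})$, and $\dbm\to2A(0)$ as $m\to\infty$ at fixed $T$.
\end{theorem}

The proof is in SM Sec.~\ref{app:general}. The lower bound pairs a larger exponent and negative feedback with a smaller exponent and positive feedback, in such a way that the output covariances agree exactly. The upper bound adapts the duality between testing and linear estimation of Donoho~\cite{Donoho} and Armstrong and Koles\'ar~\cite{AK}. Taking $\bm X=0$ and $\epsilon\to\infty$ on the left recovers the exogenous limit $2/\sqrt{\mathcal S}$ of Ref.~\cite{Kirkley}, with $\mathcal S=m\|\bm J\|_F^2$.

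Two cases follow at once (SM Sec.~\ref{app:cases}). For random-walk deviations, $A(\epsilon)=\epsilon/\|\bm J\|_F$ for every size law in the model, so feedback costs at most a constant factor. For white noise deviations of variance $\sigma_\xi^2$ and independent Gibrat steps of variance $\sigma_g^2$,
\begin{align}\label{eq:white}
\lim_{m\to\infty}\dbm=\frac{4\sigma_\xi}{\sigma_g}\sin\frac{\pi}{4T+2}.
\end{align}
The exogenous limit in this case is asymptotically $\sqrt{24/m}\,\sigma_\xi/(\sigma_gT)$. Over a long record, an infinite corpus with feedback is therefore worth $24/\pi^2\approx2.4$ systems without it.

\textit{Steady growth.---}Suppose each system keeps its own growth rate, $\Delta x_t=g\zeta$, so that $g$ is the spread of rates across systems. Feedback then acts only through the dependence of $\zeta$ on the prehistory. For a set of dates $S\subset\{1,\dots,T\}$ let
\begin{align}\label{eq:gas}
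\tau(S)=2\sum_{t\in S}\sqrt t,\qquad
\mathcal E(S)=-\sum_{\substack{s,t\in S\\ s<t}}\ln\rho(s,t)-\frac{|S|}{2}\ln m,\qquad
\rho(s,t)=\frac{|\sqrt t-\sqrt s|}{\sqrt t+\sqrt s}.
\end{align}
This is the energy of a repulsive lattice gas with chemical potential $\frac12\ln m$. Let $S_m$ be any minimizer.

\begin{theorem}\label{thm:steady}
Let growth be steady and let the deviations follow Eq.~\eqref{eq:fbm} with fixed $H\neq1/2$. As $m,T\to\infty$,
\begin{align}\label{eq:steady}
\dbm=(1+o(1))\,C_H\,\frac{\sigma}{g}\Big(\frac2\tau\Big)^{2-2H},\qquad
C_H=|2H-1|\,c_H\sqrt{\Gamma(2-2H)\Gamma(3-2H)},
\end{align}
where
\begin{align}\label{eq:tau}
\tau=\begin{cases}
\pi^{-1}\sqrt T\,\ln m&\text{if }\ln m=o(T),\\
\tau(S_m)&\text{if }\ln m\ge\sqrt T,\\
\frac43T^{3/2}&\text{if }\ln m\ge5T.
\end{cases}
\end{align}
Each line holds throughout its stated range. However $m$ and $T$ diverge, $\dbm\asymp(\sigma/g)[T\min(\ln m,T)^2]^{H-1}$.
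\end{theorem}

The proof is in SM Sec.~\ref{app:steady}. Intuitively, deviations from a time $s$ before the record leave a residual trend of slope about $\sigma s^{H-1}$. If growth rates depend on this trend, it looks like a change of exponent, and only its slight curvature gives it away. Reading the past from that curvature is a problem of analytic continuation, which is severely ill conditioned~\cite{Trefethen,GH}. Data of accuracy $m^{-1/2}$ reach back only to $s\approx\tau^2$, and older trends remain confounded with $\beta$.

In the first regime, resolving a separation $\delta\beta$ requires a record of length
\begin{align}
T^*\simeq\Big(\frac{2\pi}{\ln m}\Big)^2\Big(\frac{C_H\,\sigma}{g\,\delta\beta}\Big)^{1/(1-H)},
\end{align}
whereas exogenous sizes give $T^*\propto m^{-1/(2-2H)}$. Squaring the number of systems only shortens the record by a factor of four. Weak feedback is enough to produce the effect. If the correlation between $\zeta$ and every linear function of the prehistory is capped at a fixed $\theta\in(0,1)$, the same construction gives $\theta$ times Eq.~\eqref{eq:steady} as a lower bound.

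\textit{Gibrat growth.---}Random yearly changes in size might be expected to restore the $m^{-1/2}$ law, since a smooth trend cannot imitate them. They do help, but at a slower rate than in the exogenous case.

\begin{theorem}\label{thm:gibrat}
Let the deviations follow Eq.~\eqref{eq:fbm} with fixed $H\ne1/2$, and let $\Delta\bm x$ have covariance $g^2\bm1\bm1^\top+\sigma_g^2\bm I$, with $g,\sigma_g\ge0$ fixed and not both zero. If $T\to\infty$ and $\ln m\le T^{o(1)}$, then
\begin{align}\label{eq:gibrat}
\frac{\sigma}{\dbm}=T^{o(1)}\max\Big\{g\,T^{1-H},\ \sigma_g\min\big[T,(mT)^{1/(2+2H)}\big]\Big\}.
\end{align}
\end{theorem}

The corresponding exogenous terms are $g\sqrt m\,T^{1-H}$ and $\sigma_g\sqrt{mT}$. The Gibrat term is reduced because fractional Brownian motion, sampled at discrete dates, contains a component that is almost white noise. Growth can respond to this component as in Eq.~\eqref{eq:white} (SM Sec.~\ref{app:gibrat}).

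\textit{Universality and subgroups.---}Feedback also hides differences between systems. Take two causal models that nearly attain Eq.~\eqref{eq:def}, and assign each system to one of them by a fair coin. The resulting corpus has two exponent subgroups with spread $\sigma_\beta=|\beta-\beta'|/2$. By convexity of the divergence for each system, it lies within divergence $1$ of a corpus with a single exponent. The largest spread that can go unresolved therefore satisfies
\begin{align}
\sigma_{\beta,\min}\ge\dbm/2.
\end{align}
In the setting of Theorem~\ref{thm:steady}, this rules out the $m^{-1/4}$ subgroup limit that holds for exogenous sizes~\cite{Kirkley}.

\textit{Conclusion.---}Whether many systems can substitute for a long record depends on feedback and memory together. Among fractional Brownian deviations with steady growth, the exogenous rate survives only at $H=1/2$. The US income panel of Ref.~\cite{Kirkley} has a fitted $H=0.47$, where $C_H\approx0.06$ is small, so our asymptotic results do not by themselves overturn the windows reported there. Equation~\eqref{eq:A} can be evaluated for any such finite calibration. Our fractional results treat deviations as evolving in continuous time, so growth may respond to what happens between observations. We have not evaluated the limit when feedback is restricted to integer dates, nor proved upper bounds for unknown deviation laws or for the subgroup problem.

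\clearpage
\appendix
\setcounter{secnumdepth}{3}
\begin{center}
\textbf{\large Supplemental Material for:\\ Detectability limits of scaling laws under feedback}
\end{center}

\section{Derivation of the resolution limit under feedback}\label{app:general}

\subsection{Two nearly indistinguishable models}

Every $\bm X\in\mathcal X$ with $\|\bm X\|_\op\le1$ arises from a causal model. Indeed, set
\begin{align}\label{eq:coupling}
\bm\zeta=\bm X^\top\bm\omega+(\bm I-\bm X^\top\bm X)^{1/2}\bm\omega',
\end{align}
with $\bm\omega'$ an independent standard Gaussian vector. Then $\bm\zeta$ is standard Gaussian. Each $\bm\omega_t$ is uncorrelated with the earlier blocks and with all $\zeta_j$ having $t_j\le t$, so by joint Gaussianity it is independent of them.

Let $(a,\bm X)$ attain Eq.~\eqref{eq:A}, and put $\bm Z=\bm M\bm X$ and $\bm D=a\bm J-\bm Z$. For $0<\theta\le1$ consider the two models with exponents $\beta\pm\theta a$ and feedback matrices $\mp\theta\bm X$. Conditionally on $\bm\zeta$,
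\begin{align}
\bm\Sigma^{-1/2}(\Delta\bm y-\beta\Delta\bm x)\sim\mathcal N\big(\pm\theta\bm D\bm\zeta,\ \bm I-\theta^2\bm Z\bm Z^\top\big).
\end{align}
If $\epsilon=0$ the two laws coincide, and we take $\theta=1$. Otherwise, since $\|\bm Z\|_\op\le1$, for $\theta<1$ the divergence between the panels is
\begin{align}
2m\theta^2\operatorname{tr}\big[\bm D^\top(\bm I-\theta^2\bm Z\bm Z^\top)^{-1}\bm D\big]\le\frac{2m\theta^2\epsilon^2}{1-\theta^2}.
\end{align}
This is at most $2$ whenever $\theta^2\le1/(1+m\epsilon^2)$, which proves the lower bound in Eq.~\eqref{eq:general}.

The same bound holds for any representation $\Delta\bm x=\bm L\bm\zeta$ in which $\zeta_j$ does not enter before step $t_j$, even if $\bm\zeta$ is not observable. Revealing $\bm\zeta$ can only increase the divergence.

\subsection{Attainment}

Write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|_*$ for the sum of singular values. The set of matrices $\bm M\bm X$ allowed in Eq.~\eqref{eq:A} is compact, convex, and symmetric. By the Hahn--Banach theorem its support function is
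\begin{align}\label{eq:h}
h(\bm W)=\max_{\bm X\in\mathcal X,\ \|\bm X\|_\op\le1}\langle\bm M^\top\bm W,\bm X\rangle=\min_{\bm N\in\mathcal X^\perp}\|\bm M^\top\bm W-\bm N\|_*.
\end{align}
For $\epsilon>0$, a hyperplane supporting the $\epsilon$-neighborhood of this set at $A(\epsilon)\bm J$ gives
\begin{align}\label{eq:dual}
A(\epsilon)=\min_{\langle\bm W,\bm J\rangle=1}\big\{h(\bm W)+\epsilon\|\bm W\|_F\big\}.
\end{align}
Take a minimizer $\bm W$, and write $\bm M^\top\bm W=\bm Y+\bm N$ with $\bm N\in\mathcal X^\perp$ and $\|\bm Y\|_*=h=h(\bm W)$.

Consider any causal model, jointly Gaussian or not. Block $t$ of $\bm N\bm\zeta$ involves only the $\zeta_j$ with $t_j\le t$. Hence $\bm\omega^\top\bm N\bm\zeta$ is a sum of martingale differences, with mean zero and variance $\|\bm N\|_F^2\le(\|\bm W\|_F+h)^2$. The singular value decomposition writes $\bm\omega^\top\bm Y\bm\zeta$ as a combination, with total weight $h$, of products of two standard normal variables. Its mean is at most $h$ in absolute value and its $L^2$ norm is at most $\sqrt3h$. Thus $e=\bm\omega^\top\bm M^\top\bm W\bm\zeta$ satisfies
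\begin{align}\label{eq:e}
|\E e|\le h,\qquad \operatorname{sd}(e)\le\|\bm W\|_F+3h.
\end{align}

Let $\bm l,\bm r$ be leading left and right singular vectors of $\bm J$, and let $\tilde\beta$ be the least-squares slope, through the origin, of $\bm l^\top\bm\Sigma^{-1/2}\Delta\bm y_i$ on $\|\bm J\|_\op\,\bm r^\top\bm\zeta_i$. By Cauchy--Schwarz, $\|\bm J\|_\op^2(\tilde\beta-\beta)^2$ is at most a ratio of two $\chi^2_m$ variables. It is therefore below an absolute constant with probability at least $0.99$, whatever their dependence. Our estimator is
\begin{align}
\hat\beta=\tilde\beta+\frac1m\sum_i(\Delta\bm y_i-\tilde\beta\Delta\bm x_i)^\top\bm\Sigma^{-1/2}\bm W\bm\zeta_i,
\end{align}
and its error is
\begin{align}
\hat\beta-\beta=\frac1m\sum_ie_i+(\tilde\beta-\beta)\Big(1-\frac1m\sum_i\bm\zeta_i^\top\bm J^\top\bm W\bm\zeta_i\Big).
\end{align}
The last bracket has mean zero and variance at most $2\|\bm J\|_\op^2\|\bm W\|_F^2/m$. By Chebyshev's inequality and Eq.~\eqref{eq:e}, with probability at least $0.97$,
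\begin{align}
|\hat\beta-\beta|\le h+\frac{C}{\sqrt m}\big(h+\|\bm W\|_F\big)\le\Big(1+\frac C{\sqrt m}\Big)A\Big(\frac C{\sqrt m}\Big),
\end{align}
where $C$ is absolute and we have chosen $\epsilon=C/\sqrt m$.

If two exponents differ by more than twice this bound, $\hat\beta$ gives a test whose error probabilities sum to at most $0.06$. For any test that sum is at least $\frac12e^{-\KL}$~\cite{Tsybakov}, and $\frac12e^{-2}>0.06$, so $\KL>2$. This proves the upper bound. Finally, $A$ is nonnegative and concave, so $A(C\epsilon)\le CA(\epsilon)$ for $C\ge1$, and it is continuous at zero by compactness. This completes the proof of Theorem~\ref{thm:general}.

\subsection{Random-walk and white noise deviations}\label{app:cases}

For a random walk there is no block $\bm\omega_0$, $\bm M=\bm I$, and $\bm J=\bm L/\sigma$. Column $j$ of $\bm J$ is supported on $t\ge t_j$ and that of $\bm X$ on $t<t_j$. The two matrices are orthogonal, so $A(\epsilon)=\epsilon/\|\bm J\|_F$.

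Now let $\xi_t=\sigma_\xi\omega_t$ and $\Delta x_s=\sigma_g\zeta_s$. At $\epsilon=0$ the constraints read $\sigma_\xi(X_{ts}-X_{t-1,s})=a\sigma_g\delta_{ts}$, with $X_{ts}=0$ for $t\ge s$. They force $X_{ts}=-a\sigma_g/\sigma_\xi$ for $0\le t<s\le T$. The $T\times T$ triangular matrix of ones has norm $1/[2\sin(\pi/(4T+2))]$, which gives Eq.~\eqref{eq:white}.

\section{Sharp asymptotics for steady growth}\label{app:steady}

In this section we rescale to $\sigma=g=1$, and write $d=H-\frac12\neq0$ and $\alpha=1-2H\in(-1,1)$. Constants $c,C$ may depend on $H$ and on fixed auxiliary parameters, but not on $m$, $T$, or $\epsilon$.

The increments $\Delta\xi_t$ have spectral density at least $c|\nu|^{1-2H}$ on $[-\pi,\pi]$. By Cauchy--Schwarz, $\|\bm\Sigma^{-1/2}\bm v\|^2\le C\int_{-\pi}^\pi|\hat v(\nu)|^2|\nu|^{2H-1}d\nu$. Suppose $\bm v$ is supported on at most $\ell$ consecutive dates and, extended by zero, has total variation $V$. Then $|\hat v(\nu)|\le V\min(\ell,\pi/|\nu|)$, so
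\begin{align}\label{eq:TV}
\|\bm\Sigma^{-1/2}\bm v\|\le CV\ell^{1-H}.
\end{align}

\subsection{Reduction to rational functions}

Put $\bm W=\bm\Sigma^{1/2}\bm w$ in Eq.~\eqref{eq:dual}, so that $\sum_tw_t=1$. Summation by parts gives
\begin{align}
U_q:=\bm w^\top\Delta\bm\xi=\sum_{t=1}^Tq_t\frac{\xi_t}{t},\qquad q_t=t(w_t-w_{t+1}),\qquad\sum_tq_t=1,
\end{align}
with $w_{T+1}=0$. Throughout, $q$ denotes a real vector with sum one. Only block $0$ of $\bm X$ can be nonzero, so $h(\bm W)$ is the standard deviation of the prehistory part of $U_q$.

Let $R$ have the $\mathrm{Beta}(1-d,1+d)$ law, so that $\E R^n=(1-d)_n/(2)_n$. Comparing power series and continuing analytically shows that $[(1+z)^d-1]/(zd)=\E(1+Rz)^{-1}$. Define
\begin{align}
G_q(z)=\sum_t\frac{q_t}{1+tz},\qquad F_q(z)=\E\,G_q(Rz)=\sum_tw_t\int_{t-1}^t(1+rz)^{d-1}dr,
\end{align}
and $\|F\|^2=\int_0^\infty F(z)^2z^\alpha dz$. By Eq.~\eqref{eq:fbm}, the kernel of $U_q$ at time $-s<0$ is $c_H\,d\,s^{d-1}F_q(1/s)$. Substituting $z=1/s$ gives
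\begin{align}\label{eq:Aq}
A(\epsilon)=\min_q\big\{c_H|d|\,\|F_q\|+\epsilon\operatorname{sd}(U_q)\big\}.
\end{align}
Note that $F_q(0)=1$ and that $F_q$ is holomorphic off $(-\infty,-1/T]$.

For $\epsilon\le1$, comparison with $U_q=\xi_T/T$ shows that a minimizer has objective at most $2T^{H-1}$. By Eq.~\eqref{eq:TV}, a minimizer therefore satisfies
\begin{align}\label{eq:apriori}
\|F_q\|\le C,\qquad|q_t|\le CT/\epsilon,\qquad|F_q(z)|\le C/\epsilon,
\end{align}
the last bound holding for $Tz$ in any fixed compact subset of $\mathbb C\setminus(-\infty,-1]$.

We need two properties of the map $G\mapsto F=\E\,G(R\,\cdot)$. It is bounded in $\|\cdot\|$ by Minkowski's inequality, because $\E R^{-(\alpha+1)/2}<\infty$. Also, with $\mathcal D=z\partial_z$ and $R'\sim\mathrm{Beta}(2,1-d)$, it is inverted by
\begin{align}\label{eq:inverse}
G(z)=\E\,\tilde F(R'z),\qquad\tilde F=\frac{(\mathcal D+1-d)(\mathcal D+2-d)}{(1-d)(2-d)}F.
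\end{align}
Indeed, the two operations multiply $z^n$ by $(2)_n/(3-d)_n$ and $(3-d)_n/(1-d)_n$.

We will set $z=p^2$ and use the Blaschke product of the upper half-plane
\begin{align}
\Pi_S(p)=\prod_{t\in S}\frac{1+i\sqrt t\,p}{1-i\sqrt t\,p}=e^{i\theta_S(p)},\qquad\theta_S(p)=2\sum_{t\in S}\arctan(\sqrt t\,p).
\end{align}
It has modulus one on the real line, and $|\Pi_S(i/\sqrt t)|=\prod_{s\in S}\rho(s,t)$.

\subsection{The limiting extremal problem}

If $f(u)=F(u^2/\tau^2)$, then $\tau^{2\alpha+2}\|F\|^2=N(f):=\int_{\mathbb R}|f(u)|^2|u|^{2\alpha+1}du$. We use the following consequence of the reproducing kernel formula for de Branges' homogeneous spaces~\cite{deBranges,HV}. For $\alpha>-1$, every entire $f$ of exponential type at most one with $f(0)=1$ satisfies
\begin{align}\label{eq:bessel}
N(f)\ge\Lambda:=2^{2\alpha+2}\,\Gamma(\alpha+1)\Gamma(\alpha+2).
\end{align}
Even functions in this class that are real and Schwartz on $\mathbb R$ come arbitrarily close to equality. To see this, take $f(u)=\int_0^1b(r)j_\alpha(ru)r^{2\alpha+1}dr$, where $j_\alpha(u)=\Gamma(\alpha+1)(2/u)^\alpha J_\alpha(u)$ and $b\in C_c^\infty(0,1)$ is normalized so that $f(0)=1$. The Hankel--Plancherel identity gives $N(f)=2^{2\alpha+1}\Gamma(\alpha+1)^2\int b^2r^{2\alpha+1}dr$. This tends to $\Lambda$ as $b$ approaches the constant $2\alpha+2$.

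The next two lemmas transfer Eq.~\eqref{eq:bessel} to finite records. All limits are along sequences, whose index we suppress. The first lemma uses a normal family argument of the kind Lubinsky developed for universality limits~\cite{Lubinsky}.

\begin{lemma}\label{lem:lower}
Let $\tau/\sqrt T\to\infty$ and $f(u)=F_q(u^2/\tau^2)$. Let $\Omega$ be domains in the upper half-plane, each bounded by a real interval and an arc, which eventually contain every half-disc about zero. Suppose that $f$ is holomorphic near $\overline\Omega$ and that $\ln|f|\le\mathfrak h$ on the arc, where $\mathfrak h\ge0$ is bounded and harmonic in $\Omega$ and $\mathfrak h(u)\to\Im u$ uniformly on bounded sets. Then $\liminf N(f)\ge\Lambda$.
\end{lemma}

\begin{proof}
Pass to a subsequence realizing the lower limit. We may assume $N(f)\le C$. By the maximum principle, $\ln|f|\le\mathfrak h+P[\ln^+|f|]$ in $\Omega$, where $P$ is the Poisson integral of the half-plane. For real $r$,
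\begin{align}
\ln^+|f(r)|\le\tfrac12\ln\big(1+|f(r)|^2|r|^{2\alpha+1}\big)+\tfrac32\big|\ln|r|\big|.
\end{align}
The Poisson kernel is at most $1/(\pi\Im u)$. Applying Jensen's inequality to the first term and using that $f$ is even, we obtain
\begin{align}
\ln|f(u)|\le|\Im u|+\tfrac12\ln\big(1+C/|\Im u|\big)+\tfrac32\big|\ln|u|\big|+C+o(1)
\end{align}
uniformly on bounded sets. The function $f$ is holomorphic in $|u|<\tau/\sqrt T$, so averaging over unit discs gives $\ln|f(u)|\le|\Im u|+C\ln(2+|u|)+o(1)$. By Montel's theorem a subsequence converges locally uniformly to an entire function of type at most one that equals one at zero. Fatou's lemma and Eq.~\eqref{eq:bessel} finish the proof.
\end{proof}

\begin{lemma}\label{lem:upper}
Fix $\eta>0$ and let $S\subset\{1,\dots,T\}$ satisfy $\tau(S)/\sqrt T\to\infty$. There are $q$ supported on $S$ with
\begin{align}
\limsup\tau(S)^{2\alpha+2}\|F_q\|^2\le\Lambda+\eta,\qquad|q_t|\le C\prod_{s\in S\setminus\{t\}}\rho(s,t)^{-1}.
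\end{align}
\end{lemma}

\begin{proof}
Choose an even Schwartz function $f$ as above with $N(f)<\Lambda+\eta$. Write $f(u)=F(u^2)$, define $G$ by Eq.~\eqref{eq:inverse}, and put $\gamma(u)=G(u^2)$. Then $\gamma$ is even and entire of type at most one, and $\E\,\gamma(\sqrt R\,u)=f(u)$. The density of $R'$ vanishes linearly at zero, so $\gamma(u)=O(u^{-4})$ on $\mathbb R$. By the Paley--Wiener theorem, $\gamma(u)=\int_0^1k(r)\cos(ru)\,dr$ with $k$ bounded and $\int_0^1k=1$.

Write $\tau=\tau(S)$ and fix a small $\kappa>0$. Split $S$ into $S'$ and $S''$ with $\tau(S')/\tau\to\kappa$. Let $S^{(j)}$ consist of the first $j$ elements of $S''$, and let $r_j=\tau(S^{(j)})/\tau(S'')$. Define
\begin{align}\label{eq:construct}
G_q(p^2)=\frac{2[1-\cos\theta_{S'}(p)]}{\tau(S')^2p^2}\sum_{j=1}^{|S''|}\cos\theta_{S^{(j)}}(p)\int_{r_{j-1}}^{r_j}k(r)\,dr.
\end{align}
Each cosine is a Chebyshev rational function~\cite{BE} of $z=p^2$. It is bounded at infinity and has simple poles at $-1/t$ for $t$ in the corresponding set. Since $S'$ and $S''$ are disjoint, the right side has only simple poles. It vanishes at infinity and equals one at zero, so it has the form $G_q$ with $q$ supported on $S$.

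At real $p=u/\tau$, Eq.~\eqref{eq:construct} is bounded by $C\min(1,u^{-2})$ and converges to
\begin{align}
\frac{2(1-\cos\kappa u)}{\kappa^2u^2}\,\gamma\big((1-\kappa)u\big).
\end{align}
Since $-1<2\alpha+1<3$, dominated convergence gives convergence in the norm $N^{1/2}$. As $\kappa\to0$ this limit tends to $\gamma$ in the same norm. Averaging over $R$ is a bounded map, so a small enough $\kappa$ gives the first claim.

Finally, $G_q(p^2)\Pi_S(p)$ is bounded and holomorphic in the upper half-plane, with modulus at most $\int|k|$ on the real line. Its modulus at $p=i/\sqrt t$ is $\frac14|q_t|\prod_{s\in S\setminus\{t\}}\rho(s,t)$. The maximum principle gives the second claim.
\end{proof}

Put $\Phi(\tau)=c_H|d|\sqrt\Lambda\,\tau^{2H-2}$. The leading term in Eq.~\eqref{eq:steady} is $2\Phi(\tau)$.

\subsection{The logarithmic regime}

Let $\lambda=\ln(1/\epsilon)\to\infty$ with $\lambda=o(T)$. We show that
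\begin{align}\label{eq:logA}
A(\epsilon)=(1+o(1))\,\Phi\big(2\sqrt T\lambda/\pi\big).
\end{align}
The first line of Eq.~\eqref{eq:tau} then follows from Theorem~\ref{thm:general}, taking $\epsilon=1/(\sqrt m\ln m)$ in its lower bound.

\emph{Lower bound.} The map $\chi\mapsto\sinh\chi$ sends the strip $0<\Im\chi<\pi/2$ conformally onto the upper half-plane slit along $i[1,\infty)$. Fix the rectangle $Q=\{|\Re\chi|<1/\eta,\ 0<\Im\chi<\pi/2-\eta\}$. For a minimizer $q$, Eq.~\eqref{eq:apriori} gives $\ln|F_q(T^{-1}\sinh^2\chi)|\le\lambda+C$ on $\overline Q$.

Let $\varpi$ be the harmonic measure in $Q$ of its three nonreal sides. By reflection, $\varpi(\chi)=(\kappa_\eta+o(1))\Im\chi$ as $\chi\to0$. As $\eta\to0$, $\varpi$ tends to the harmonic measure $(2/\pi)\Im\chi$ of the strip, so $\kappa_\eta\to2/\pi$. Apply Lemma~\ref{lem:lower} with
\begin{align}
\tau=\kappa_\eta\sqrt T\lambda,\qquad u=\kappa_\eta\lambda\sinh\chi,\qquad\mathfrak h=(\lambda+C)\varpi(\chi),
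\end{align}
and $\Omega$ the image of $Q$. It gives $A(\epsilon)\ge(1-o(1))\Phi(\tau)$. Now let $\eta\to0$.

\emph{Upper bound.} Parametrize dates by $t=T\operatorname{sech}^2\vartheta_t$ with $\vartheta_t\ge0$. Then
\begin{align}
-\ln\rho(s,t)=\mathcal L(|\vartheta_s-\vartheta_t|)+\mathcal L(\vartheta_s+\vartheta_t),\qquad\mathcal L(\vartheta)=-\ln\tanh(\vartheta/2),
\end{align}
where $\mathcal L$ is decreasing and $\int_0^\infty\mathcal L=\pi^2/4$. Put $\delta=\pi^2/[2(1-\eta)\lambda]$, and let $S$ consist of the integers nearest to $T\operatorname{sech}^2(j\delta)$ for integers $j$ with $\eta\le j\delta\le1/\eta$. Rounding moves each $\vartheta$ by $O(1/T)=o(\delta)$. For fixed $j$, each positive integer occurs at most twice among the numbers $|j-j'|$ and $j+j'$ with $j'\neq j$. Hence, for $t\in S$,
\begin{align}
-\sum_{s\in S\setminus\{t\}}\ln\rho(s,t)\le2\sum_{n\ge1}\mathcal L\big((1-o(1))n\delta\big)\le(1+o(1))\frac{\pi^2}{2\delta}=(1-\eta+o(1))\lambda.
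\end{align}
A Riemann sum gives
\begin{align}
\frac{\tau(S)}{\sqrt T\lambda}\longrightarrow\frac{4(1-\eta)}{\pi^2}\int_\eta^{1/\eta}\operatorname{sech}\vartheta\,d\vartheta,
\end{align}
which tends to $2/\pi$ as $\eta\to0$. Take $q$ from Lemma~\ref{lem:upper}. Since $|S|=O(\lambda)$ and $\min S\ge cT$,
\begin{align}
\epsilon\operatorname{sd}(U_q)\le\epsilon\sum_t|q_t|\,t^{H-1}\le T^{H-1}e^{-(\eta-o(1))\lambda}=o\big(\Phi(\tau(S))\big).
\end{align}
Inserting $q$ in Eq.~\eqref{eq:Aq} and letting $\eta\to0$ proves Eq.~\eqref{eq:logA}.

\subsection{The crossover and the floor}

\begin{lemma}\label{lem:sup}
For $T\ge2$ and every $q$, $\|G_q\|_\infty\le T^C\|F_q\|$, where $\|\cdot\|_\infty$ is the supremum over $z\ge0$.
\end{lemma}

\begin{proof}
Drop the index $q$. The maximum principle gives $|G(p^2)|\le\|G\|_\infty/|\Pi_{\{1,\dots,T\}}(p)|$ for $\Im p\ge0$. In the region $|\Im p|\le c(1+|p|)T^{-3/2}$ each Blaschke factor has modulus $1+O(1/T)$, so $|G(p^2)|\le C\|G\|_\infty$ there. The region is star-shaped about zero, so $F(p^2)$ obeys the same bound. Cauchy's estimates give
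\begin{align}
\|\mathcal D^4F\|_\infty\le CT^6\|G\|_\infty,\qquad|\partial_pF(p^2)|\le\frac{CT^{3/2}\|G\|_\infty}{1+p}\quad(p\ge0).
\end{align}
The Landau--Kolmogorov inequality in the variable $\ln z$ states that $\|\mathcal D^jF\|_\infty\le C\|F\|_\infty^{1-j/4}\|\mathcal D^4F\|_\infty^{j/4}$. Combining it with Eq.~\eqref{eq:inverse} and $\|F\|_\infty\le\|G\|_\infty$ gives $\|G\|_\infty\le CT^3(\|F\|_\infty\|G\|_\infty)^{1/2}$. Thus $\|G\|_\infty\le CT^6\|F\|_\infty$.

Let $|F(p^2)|$ be maximal at $p_0\ge0$. By the derivative bound it exceeds $\|F\|_\infty/2$ on $[p_0,\,p_0+c(1+p_0)T^{-15/2}]$. This interval has mass at least $T^{-C}$ under $p^{2\alpha+1}dp$, so $\|F\|_\infty\le T^C\|F\|$.
\end{proof}

Now suppose $\ln m\ge\sqrt T/2$, allowing noninteger $m$, and write $S=S_m$ and $\tau=\tau(S)$. The set $S$ is a discrete analogue of a weighted Fekete set~\cite{ST}. Neither removing nor adding a date lowers its energy, so
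\begin{align}\label{eq:fekete}
\prod_{s\in S\setminus\{t\}}\rho(s,t)\ge m^{-1/2}\quad(t\in S),\qquad\prod_{s\in S}\rho(s,t)\le m^{-1/2}\quad(t\notin S).
\end{align}
Since $\rho\ge1/(4T)$ for distinct dates, the second inequality gives $|S|\ge\min\{T,\ln m/(2\ln4T)\}$. Also $|S|^{3/2}\le\tau\le2T^{3/2}$, so $\tau/\sqrt T\ge T^{1/5}$ for large $T$. We claim that
\begin{align}\label{eq:gasA}
A(\epsilon)=(1+o(1))\,\Phi(\tau(S_m))\qquad\text{whenever }T^{-20}\le\epsilon\sqrt m\le T^{-5}.
\end{align}

\emph{Upper bound.} Lemma~\ref{lem:upper} and Eq.~\eqref{eq:fekete} provide $q$ with $|q_t|\le C\sqrt m$. Then $\epsilon\operatorname{sd}(U_q)\le CT^{-4}=o(\Phi(\tau))$, and Eq.~\eqref{eq:Aq} gives the bound on letting $\eta\to0$.

\emph{Lower bound.} Let $q$ be a minimizer. In the upper half-plane, $G_q(p^2)\Pi_S(p)$ has poles only at $i/\sqrt t$ with $t\notin S$. By Eqs.~\eqref{eq:apriori} and \eqref{eq:fekete}, their residues have modulus at most $|q_t|m^{-1/2}\le T^C$. The sum of the principal parts is therefore at most $T^C$, both on the real line and on $|p|\le1/(2\sqrt T)$. Subtracting this sum leaves a bounded holomorphic function, whose boundary values are at most $T^C$ by Lemma~\ref{lem:sup}. For $|p|\le1/(2\sqrt T)$ and $\Im p\ge0$ we conclude that
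\begin{align}
\ln|G_q(p^2)|\le C\ln T-\ln|\Pi_S(p)|\le C\ln T+\tau\Im p+C\tau T|p|^3.
\end{align}
Averaging over $R$ gives the same final bound for $F_q$. Put $u=\tau p$ and let $\Omega$ be the upper half-disc $|u|<\ln^2T$, on which the cubic term is $o(1)$. The harmonic measure $\varpi$ of its arc is $O(|u|/\ln^2T)$. Lemma~\ref{lem:lower} thus applies with $\mathfrak h=\Im u+C\varpi\ln T$, which proves Eq.~\eqref{eq:gasA}.

For $\ln m\ge\sqrt T$, apply Eq.~\eqref{eq:gasA} first with $mT^{-12}$ in place of $m$. It shows that $A(\epsilon)$ is asymptotically constant over $T^{-5}\le\epsilon\sqrt m\le T$. Applying it with $m$ itself at $\epsilon\sqrt m=T^{-5}$ identifies this value as $\Phi(\tau(S_m))$. Theorem~\ref{thm:general} now gives the second line of Eq.~\eqref{eq:tau}.

For the third line, note that $-\ln\rho(s,t)$ increases as $s$ approaches $t$ from either side. With $r=\sqrt{t/T}$,
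\begin{align}
-\sum_{s\ne t}\ln\rho(s,t)\le-\int_0^T\ln\rho(s,t)\,ds=2T\big[r+(1-r^2)\operatorname{artanh}r\big].
\end{align}
The bracket is largest where $r\operatorname{artanh}r=1$, and there it equals $1/r$. That root exceeds $0.8$, so the sum is less than $5T/2$. If $\ln m\ge5T$, the second inequality in Eq.~\eqref{eq:fekete} cannot hold for any $t$. Hence $S_m=\{1,\dots,T\}$ and $\tau(S_m)=(\frac43+o(1))T^{3/2}$.

It remains to check the order of $\dbm$ when $\ln m\ge cT$. Since $\dbm$ is nonincreasing in $m$, the third line gives a lower bound of order $T^{3(H-1)}$. Suppose $T^{3(1-H)}\dbm$ diverged along a subsequence. We could then choose $m'\le m$ with $\ln m'/T\to0$ so slowly that the first line gives a smaller limit for $m'$ than for $m$, a contradiction. This completes the proof of Theorem~\ref{thm:steady}.

\section{Growth with Gibrat steps}\label{app:gibrat}

Set $\sigma=1$, $d=H-\frac12$, $\epsilon=m^{-1/2}$, and $\ell_*=(mT)^{1/(2+2H)}$.

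\subsection{Lower bound}

First take $g=0$, so that $\Delta x_s=\sigma_g\zeta_s$. Let $\varphi$ be the component of $r^d$ orthogonal to polynomials of degree below $k$ in $L^2(0,1)$, normalized to unit norm. The M\"untz distance formula~\cite{BE} gives
\begin{align}
\mu:=c_H\int_0^1\varphi(r)r^d\,dr=\frac{c_H}{\sqrt{2d+1}}\prod_{j=0}^{k-1}\frac{|j-d|}{j+d+1}\asymp k^{-2H},
\end{align}
where we used $d\ne0$. For $n\ge1$, Taylor expansion about $r=1/2$ gives $|\int_0^1\varphi(r)(n+r)^ddr|\le C3^{-k}$. The variables $\varepsilon_j=\int_{j-1}^j\varphi(j-r)\,dB_r$, $0\le j<T$, are independent standard normals, and by Eq.~\eqref{eq:fbm},
\begin{align}\label{eq:notch}
\E[\Delta\xi_t\,\varepsilon_j]=\mu(\delta_{tj}-\delta_{t-1,j})+O(3^{-k}).
\end{align}
Up to this error they enter the sampled deviations as white noise of amplitude $\mu$. Take $k=\lceil C'\ln(mT)\rceil$ with $C'$ large, so that $\mu\to0$ and $\mu=T^{-o(1)}$.

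For $\ell=\lceil\ell_*\rceil$ and $s=1,\dots,T$, define
\begin{align}
V_s=-\frac1\ell\sum_{j=0}^{s-1}\Big(1-\frac{s-1-j}{\ell}\Big)_+\varepsilon_j,\qquad\bm X=\E\,\bm\omega\bm V^\top.
\end{align}
The coefficient matrix has absolute row and column sums at most one, so $\|\bm X\|_\op\le1$. Since $V_s$ uses only shocks up to time $s-1$, we have $\bm X\in\mathcal X$. Moreover $\bm M\bm X=\bm\Sigma^{-1/2}\E\,\Delta\bm\xi\bm V^\top$, and Eq.~\eqref{eq:notch} gives
\begin{align}
\E[\Delta\xi_tV_s]=\frac\mu\ell\,\delta_{ts}-\frac{\mu}{\ell^2}\,\mathbf 1\{s-\ell\le t<s\}+O(3^{-k}).
\end{align}
Take $a=\mu/(\sigma_g\ell)$. Applying Eq.~\eqref{eq:TV} to each column,
\begin{align}
\|a\bm J-\bm M\bm X\|_F^2\le C\mu^2T\ell^{-2-2H}+T^C9^{-k}\le1/m
\end{align}
for large $T$. Alternatively, $V_s=-T^{-1}\sum_{j<s}\varepsilon_j$ gives $a=\mu/(\sigma_gT)$ with only the second error term. Hence
\begin{align}
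A_{\rm Gibrat}(\epsilon)\ge\frac{T^{-o(1)}}{\sigma_g\min(T,\ell_*)}.
\end{align}

For steady growth alone, monotonicity of $A$ and Eq.~\eqref{eq:logA} at accuracy $(mT)^{-1/2}$ give $A_{\rm steady}(\epsilon)\ge T^{H-1-o(1)}/g$. When both terms are present, represent $\Delta x_s=g\zeta_0+\sigma_g\zeta_s$, with $\zeta_0$ entering at step one. Let $a$ be the smaller of $A_{\rm steady}(\epsilon)$ and $A_{\rm Gibrat}(\epsilon)$, and let $\bm X_1,\bm X_2$ be feasible for $a$ in the two problems. Then $a/\sqrt2$ and $[\bm X_1\ \bm X_2]/\sqrt2$ are feasible for the combined representation. The lower bound of Sec.~\ref{app:general} gives $\dbm\ge a$, as required by Eq.~\eqref{eq:gibrat}.

\subsection{Upper bound}

By Theorem~\ref{thm:general} it suffices to bound $A(\epsilon)$. Let $(a,\bm X)$ attain Eq.~\eqref{eq:A} and put $\bm D=a\bm J-\bm M\bm X$. Then $a\|\bm J\|_\op\le1+\epsilon\le2$, while
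\begin{align}
\|\bm J\|_\op^2\ge\frac{\operatorname{Var}(x_T-x_0)}{\operatorname{Var}(\xi_T)}\ge g^2T^{2-2H}.
\end{align}
This accounts for the drift term.

For the Gibrat term, assume $\sigma_g>0$. Fix $\eta>0$ and a large integer $K$, and let $\ell=\lceil\min(T^{1-\eta},\ell_*)\rceil$. We use the identity $\int\phi\,d\xi=c_H\Gamma(d+1)\int(I_-^d\phi)\,dB$, where $I_-^d$ is the right-sided fractional integral, or derivative if $d<0$~\cite{PT}. For $\psi\in C_c^\infty(0,1)$, the function $\phi=I_-^{-d}\psi$ is smooth, vanishes on $[1,\infty)$, and satisfies
\begin{align}
\phi(t)=\frac1{\Gamma(-d)}\int_0^1\psi(r)(r-t)^{-d-1}dr\qquad(t\le0).
\end{align}
Choose $\psi$ orthogonal to polynomials of degree at most $K$ and such that $\kappa=\int_{-1}^0\phi-\int_{-2}^{-1}\phi>0$. This is possible because $r^{-d}-2(r+1)^{-d}+(r+2)^{-d}$ is not a polynomial. Then $\phi$ and $\phi'$ are $O(|t|^{-K})$ as $t\to-\infty$.

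Work in the model of Eq.~\eqref{eq:coupling}, with $\bm\omega'$ independent of $B$. For each of the $n\asymp T/\ell$ multiples $s$ of $2\ell$ in $[T/2,T-\ell]$, put
\begin{align}
Z_s=\frac{x_s-2x_{s-\ell}+x_{s-2\ell}}{\sigma_g\sqrt{2\ell}},\qquad w_{st}=\int_{t-1}^t\phi\Big(\frac{r-s}\ell\Big)dr,\qquad\bm w_s=(w_{st})_{t=1}^T.
\end{align}
The drift cancels in $Z_s$. The $Z_s$ are therefore orthonormal linear functions of $\bm\zeta$, and
\begin{align}
\E[Z_s\,\bm w_s^\top\Delta\bm x]=\kappa\sigma_g\sqrt{\ell/2}.
\end{align}
The integral $I_s=\int\phi((r-s)/\ell)\,d\xi_r$ involves only the increments of $B$ on $[s,s+\ell]$. It is independent of $Z_s$, and by self-similarity its standard deviation is $C\ell^H$.

We next show that $\bm w_s^\top\Delta\bm\xi$ is within $C\ell^{-1/2}$ of $I_s$ in $L^2$. On the cell $(t-1,t]$, the function $\phi((r-s)/\ell)-w_{st}$ has mean zero, and its $C^1$ norm $b_t$ satisfies $\sum_{t\in\mathbb Z}b_t^2\le C/\ell$. By integration by parts, its integral against $d\xi$ has variance at most $Cb_t^2$. For $|t-t'|\ge2$ the covariance kernel is $H(2H-1)|r-r'|^{2H-2}$, so the two zero means bound the covariance of two such integrals by $Cb_tb_{t'}|t-t'|^{2H-4}$. This decay is summable, so the discretization error has variance at most $C/\ell$. Omitting the dates $t\le0$ adds at most $\sum_{t\le0}|w_{st}|\le C\ell(\ell/T)^{K-1}$ to the $L^2$ error, which is at most $C\ell^{-1/2}$ for large $K$. It follows that
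\begin{align}
\big|\E[Z_s\,\bm w_s^\top\Delta\bm\xi]\big|\le C\ell^{-1/2},\qquad\|\bm\Sigma^{1/2}\bm w_s\|\le C\ell^H.
\end{align}

Write $Z_s=\bm e_s^\top\bm\zeta$ with the $\bm e_s$ orthonormal, and take the inner product of $a\bm J=\bm M\bm X+\bm D$ with $\sum_s\bm\Sigma^{1/2}\bm w_s\bm e_s^\top$. This gives
\begin{align}
a\,n\,\kappa\sigma_g\sqrt{\ell/2}\le Cn\ell^{-1/2}+C\epsilon\sqrt n\,\ell^H,
\end{align}
and hence
\begin{align}
\sigma_gA(\epsilon)\le C\Big(\frac1\ell+\frac{\ell^H}{\sqrt{mT}}\Big)\le\frac{CT^\eta}{\min(T,\ell_*)}.
\end{align}
Since $\eta>0$ was arbitrary, Theorem~\ref{thm:gibrat} follows.

\end{document}
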